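# The Size of Gaussian Mixture Approximations of Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixtures can approximate the posterior of a bounded probabilistic program, but the known convergence theorem does not say how many components are needed. We determine this number for programs with affine assignments and linear guards, at any fixed total variation error. There are two main results. The first applies to each individual execution path: if the path has $N$ guards, the optimal number of components equals, up to a factor $e^{O(N)}$, an explicit determinant built from the first two moments of its exact distribution. In the worst case each guard costs a factor of order $\sqrt{\log N}$, so the growth is superexponential under every pruning strategy. The second concerns many guards on few variables: in dimension $d$, the worst-case number of components per path is $\min(d,\log N)^{\Theta(d)}$. The worst-case bounds also hold in the Lévy–Prokhorov metric.

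## 1 Introduction

A probabilistic program draws random values, branches on them and conditions on observations. Inference asks for the distribution of the variables at the exit, called the *posterior*. An analytical inference method must keep this distribution in a finite form, and the size of that form is a lower bound on its cost.

Randone, Bortolussi, Incerto and Tribastone [2024] chose Gaussian mixtures (GMs) as the finite form. Their *Gaussian Semantics* matches moments up to a prescribed order at every program location. They prove that, under two regularity hypotheses, suitable growing orders give convergence to the exact posterior. Their second-order implementation, SOGA, can generate exponentially many components, and they control this growth by heuristic pruning. This leaves open how many components a posterior really needs. We answer the question for the fragment of their language without products of variables.

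### 1.1 Motivating Example

Consider $N$ copies of the truncation that serves as their running example.

```
for i in range(N):
    x[i] = gauss(0,1)
    observe(x[i] > 0)
```

There is one path, and SOGA returns one Gaussian. Under it each coordinate is negative with probability about $0.09$, so the total variation error tends to $1$.

One might expect a constant number of components per observation to repair this. We will see that the right number per observation is of order $\sqrt{\log N}$, whether the tolerated error is $0.01$ or $0.99$. The cause is not the small probability of the observations: replacing each of them by `if x[i] < 0: x[i] = -x[i]` gives the same distribution without conditioning.

### 1.2 Proposed Approach

Let $K_\varepsilon(D)$ be the least number of components of a GM within total variation distance $\varepsilon$ of $D$. Weights, means and covariance matrices are unrestricted. A lower bound on $K_\varepsilon$ therefore applies to every matching operator and every pruning rule.

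For upper bounds, we take noisy linear measurements of a hidden sample from $D$. Given the measurements, the sample is still a Gaussian restricted by the guards. We measure until the guards no longer cut this Gaussian. This writes $D$ approximately as a continuous mixture, which we prune by sampling. For lower bounds, we show that every Gaussian with appreciable mass in the bulk of $D$ occupies a small volume.

**Contributions.** We prove the following for every fixed $\varepsilon\in(0,1)$.

i) *A formula for every path.* Let $D$ be a Gaussian conditioned on linear inequalities $s_1,\dots,s_N\ge0$. Let $G$ be the covariance matrix under $D$ of the variables $s_i/\mathbb E s_i$. Then (Theorem 5.1)
$$\log K_\varepsilon(D)=\tfrac12\log\det\big(I+(\log N)\,G\big)+O(N).$$
The formula also covers uniform distributions. Every polytope in $\mathbb R^d$ with $O(d)$ facets has $K_\varepsilon^{1/d}\asymp\sqrt{\log d}$.

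ii) *The dependence on dimension.* For $N\ge d$ guards in dimension $d$, the largest value of $\log K_\varepsilon$ is of order $d\log\min(d,\log N)$ (Theorem 6.1). With polynomially many guards this is $d\log\log d$, whereas a grid gives $d\log d$.

iii) *The cost of Gaussian Semantics.* We deduce the worst-case size of the posterior in terms of paths, guards and dimension, also in the metric of the original convergence theorem (Corollary 7.1).

**Paper Structure.** Sections 2 and 3 give background and the class of programs. Section 4 describes the construction. The main theorems are in Sections 5 and 6, and their consequences for programs in Section 7. Section 8 discusses related work and Section 9 concludes. The appendices contain the detailed proofs.

## 2 Background

**Notation.** We fix $\varepsilon\in(0,1)$ and set
$$\delta=\varepsilon/13,\qquad \eta=(1-\varepsilon)/3 .$$
The positive constants $c,C,d_0$, and those implicit in $O$, $\Theta$ and $\asymp$, depend only on $\varepsilon$ and may change between occurrences. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. We write $g$ for a standard normal variable and $\Phi$ for its distribution function.

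**Gaussian Mixtures.** Components may be degenerate. Affine maps send GMs to GMs, so they do not increase $K_\varepsilon$. For a finite mixture of distributions, $K_\varepsilon(\sum_jp_jD_j)\le\sum_jK_\varepsilon(D_j)$.

**Definition 2.1.** A *polyhedral Gaussian* on $\mathbb R^d$ with $N$ constraints is a distribution with density $f\propto e^{-Q}\mathbb I_\Omega$. Here $Q$ is a convex polynomial of degree at most two, and
$$\Omega=\{x: s_i(x)\ge0,\ i=1,\dots,N\},\qquad s_i(x)=b_i-a_i\cdot x,\quad a_i\ne0 .$$
We call $s_i$ the *slacks*. We write $H$ for the Hessian of $Q$, $\Gamma$ for the covariance matrix, and $M=\sup f$.

Taking $Q=0$ gives the uniform distribution on a polytope. Polyhedral Gaussians and their marginals are log-concave.

**Known Inequalities.** We use the following results.

- **B1** [Lovász and Vempala 2007]. A real log-concave variable $Y$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\Pr(|Y-\mathbb EY|>t\sigma)\le e^{1-t}$. By the density bound, $Y\ge y_0$ implies $\mathbb EY-y_0\ge\sigma/2$.
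- **B2** [Brascamp and Lieb 1976]. A polyhedral Gaussian satisfies $H\preceq\Gamma^{-1}$. If $H$ is invertible, applying this to its exponential tilts gives $\Pr\big(a\cdot(X-\mathbb EX)>t\sqrt{a^TH^{-1}a}\big)\le e^{-t^2/2}$ for $t\ge0$.
- **B3** [Borell 1975]. If a set has standard Gaussian measure $\Phi(z)$, its $1$-neighbourhood has measure at least $\Phi(z+1)$.
- **B4** [Carbery and Wright 2001]. If $Z$ is a nondegenerate Gaussian vector and $p\neq0$ is a polynomial of degree at most two, then $\Pr(|p(Z)|\le t\,\|p(Z)\|_{L^2})\le C\sqrt t$.
- **B5** [Vaaler 1979]. If a matrix $U$ has $d$ columns and rank $d$, then $\operatorname{vol}\{x:\|Ux\|_\infty\le1\}\ge2^d\det(U^TU)^{-1/2}$.
- **B6.** A density bounded by $M$ with covariance $\Gamma$ satisfies $M^2\det(2\pi e\Gamma)\ge1$, because Gaussians maximize entropy for a given covariance.

## 3 Syntax and Exact Probabilistic Semantics

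### 3.1 Syntax

An *affine program* is a bounded program of Randone et al. [2024] in which no assignment multiplies two variables. It has affine assignments, draws from univariate GMs, and tests and observations of linear conditions. A *guard* is a test or observation of an inequality. An equality observation is read as ordinary Gaussian conditioning.

A *path* fixes the outcome of every test and the component chosen by every draw. We count only paths of positive weight.

### 3.2 Exact Probabilistic Semantics

Along a path, every variable is an affine function of a Gaussian vector. Equality observations restrict this vector to an affine subspace, on which it is again Gaussian. Guards restrict it to a polyhedron. Equality tests have only one outcome of positive probability.

The posterior is therefore a mixture, over the paths, of affine images of polyhedral Gaussians. The *rank* of a path is the dimension of the span of its vectors $a_i$. It is at most the number of guards and at most the number of draws.

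**Lemma 3.1.** *A polyhedral Gaussian of rank $r$ can be replaced by one of any dimension $d\ge r$ with the same $K_\varepsilon$ and the same joint distribution of the slacks.*

*Proof.* By integrability, $Q$ is strictly convex along the common kernel of the $a_i$. Complete the square in those directions. After an invertible affine map, the distribution becomes the product of a polyhedral Gaussian on $\mathbb R^r$ and a standard Gaussian. Adding or removing an independent Gaussian factor does not change $K_\varepsilon$. ∎

### 3.3 Supported Programs

We assume nothing about the coefficients of the program or the probability of its observations, except that the posterior is defined. Products have to be excluded, since with them $K_\varepsilon$ can be infinite. For instance, $(g,g^2)$ has an atomless distribution on a parabola, which is singular with respect to every finite GM.

## 4 Gaussian Splitting

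Let $D$ be a polyhedral Gaussian with $2\le d\le N$. Put
$$L=\min(d,\log N),\qquad R=\sqrt{AL},$$
where $A$ is a large integer depending only on $\varepsilon$. Note that $L\ge\log d$.

The following procedure generates one random component. It maintains a Gaussian $\gamma$ with precision matrix $\Lambda$, and we write $\sigma_i^2=a_i^T\Lambda^{-1}a_i$. Constraint $i$ is *close* if the mean of $s_i$ under $\gamma\,|\,\Omega$ is less than $R\sigma_i$.

**Algorithm 1.**

1. Draw $X\sim D$ and measure $Y_0=X+\mathcal N(0,\Gamma)$. Let $\gamma$ have density proportional to $\exp\big(-Q(x)-\frac12(x-Y_0)^T\Gamma^{-1}(x-Y_0)\big)$.
2. If no constraint is close, *halt normally* and return $\gamma$.
3. Take the first close constraint $i$ and measure $Y=a_i\cdot X+\mathcal N(0,\sigma_i^2)$. Multiply the density of $\gamma$ by $\exp(-(a_i\cdot x-Y)^2/2\sigma_i^2)$ and normalize.
4. If step 3 has been executed $Ad^2$ times, return $\gamma$. Otherwise go to step 2.

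Every choice depends only on earlier measurements. By Bayes' rule, the distribution of $X$ given the measurements is always $\gamma\,|\,\Omega$. The initial precision is $\Lambda_0=H+\Gamma^{-1}$, so B2 gives
$$\Gamma^{-1}\preceq\Lambda_0\preceq2\Gamma^{-1}.$$
Step 3 adds $a_ia_i^T/\sigma_i^2$ to $\Lambda$. This doubles $\det\Lambda$ and halves $\sigma_i^2$.

**Proposition 4.1.** *If $A$ is large enough, then $\gamma(\Omega)\ge1-\delta$ whenever Algorithm 1 halts normally. With probability at least $1-2\delta$, it halts normally and*
$$\Lambda=\Lambda_0+\sum_{i\in S}w_ia_ia_i^T,\qquad |S|\le Cd\log d,\qquad 0\le w_i\le\frac{CL}{s_i(X)^2}. \tag{1}$$

We prune by keeping finitely many independent outputs of Algorithm 1, with equal weights.

**Proposition 4.2.** *Let $B\ge1$. If the returned precision satisfies $\det\Lambda\le B^2M^2$ with probability at least $1-6\delta$, then $K_\varepsilon(D)\le C^dB$.*

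Both propositions are proved in Appendix A. They reduce the upper bounds to estimates of the determinant of (1).

## 5 Determinant Theorem

For a polyhedral Gaussian $D$ with $N\ge2$ constraints, define
$$G_{ij}=\frac{\operatorname{Cov}(s_i,s_j)}{\mathbb Es_i\;\mathbb Es_j},\qquad \Delta(D)=\det\big(I_N+(\log N)\,G\big)^{1/2}.$$
Given the constraints, $\Delta(D)$ depends only on the mean and covariance of $D$.

**Theorem 5.1.** *Every polyhedral Gaussian with $N\ge2$ constraints, in any dimension, satisfies*
$$c^N\Delta(D)\le K_\varepsilon(D)\le C^N\Delta(D).$$

By B1, $G_{ii}\le4$. Hadamard's inequality then gives
$$K_\varepsilon(D)\le(C\log N)^{N/2}. \tag{2}$$

**Example 5.2.** In Section 1.1, change the observations to $x_i>-t$ with $t\ge0$. Then $G$ is diagonal with entries of order $(1+t)^{-2}$. Uniformly in $t$ and $N$,
$$K_\varepsilon^{1/N}\asymp1+\frac{\sqrt{\log N}}{1+t}.$$
Thus (2) is attained at $t=0$, up to the value of $C$.

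The same growth occurs for every polytope with few facets, whatever its shape.

**Corollary 5.3.** *If $D$ is uniform on a bounded polytope in $\mathbb R^d$ with $N$ facets, then $\log K_\varepsilon(D)=\frac d2\log\log N+O(N)$.*

*Proof.* Assume mean $0$ and $\Gamma=I$. Let $V$ have rows $a_i/\mathbb Es_i$, so that $\Delta^2=\det(I_d+(\log N)V^TV)$. Since $\operatorname{tr}V^TV\le4N$, we have $\Delta^2\le(\log N)^dC^N$.

The polytope contains $\{x:\|Vx\|_\infty\le1\}$, and by B6 its volume is at most $(2\pi e)^{d/2}$. Hence B5 gives $\det V^TV\ge c^d$, and $\Delta^2\ge(c\log N)^d$. ∎

### 5.1 Outline of the Proof

A slack is rarely much smaller than its mean. Replacing $s_i(X)$ by $\mathbb Es_i$ in (1) therefore costs only a factor $C^N$, which gives the upper bound.

For the lower bound, a useful component must keep all normalized slacks nonnegative while keeping their sum of order $N$. Revealing the slacks one at a time shows that their conditional standard deviations are then typically $O(1/\sqrt{\log N})$. This bounds every principal minor of their covariance matrix, and hence the volume of the component. Details are in Appendix B.

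## 6 Many Guards in Few Dimensions

Bayesian models often have many more observations than parameters. The factor $C^N$ is then too coarse, and the following result takes over.

**Theorem 6.1.** *Let $2\le d\le N$ and $L=\min(d,\log N)$.*

i) *Every polyhedral Gaussian on $\mathbb R^d$ with $N$ constraints has $K_\varepsilon\le(CL)^{3d}$.*

ii) *If $d\ge d_0$, some standard Gaussian of dimension at most $d$, conditioned on at most $N$ linear inequalities, has $K_\varepsilon\ge L^{cd}$.*

### 6.1 Outline of the Proof

A typical point of a convex body lies at relative distance about $1/d$ from the boundary. Shrinking $\Gamma$ uniformly to fit there would cost $d^{\Theta(d)}$ components. The next lemma shows that a covariance adapted to the point loses only a power of $L$ per dimension.

**Lemma 6.2 (Peeling).** *Let $D$ be as in Theorem 6.1(i) and $X\sim D$. With probability at least $1-4\delta$, there is a positive definite matrix $\Gamma_X$ such that*
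$$\det\Gamma_X\ge c^dM^{-2},\qquad \operatorname{tr}(\Gamma_X\Gamma^{-1})\le Cd,\qquad a_i^T\Gamma_Xa_i\le CL^4s_i(X)^2\ \text{ for all }i .$$

To prove it, we repeatedly shrink a convex cell containing $X$ by the factor $1-1/d$. With constant probability $X$ stays inside, and we gain distance from all constraints at once. Otherwise we record one violated constraint, which keeps the cell convex. After about $d/\log N$ rounds there are only $C^d$ possible cells, and $\Gamma_X$ is the covariance of the final one.

Part (ii) uses products of polytopes that approximate Euclidean balls. Details are in Appendix C.

## 7 Cost of Gaussian Semantics

**Corollary 7.1.**

i) *Over affine programs with Gaussian draws and at most $N\ge2$ guards per path, the largest $K_\varepsilon$ of the posterior lies between $(c\log N)^{N/2}$ and $(C\log N)^{N/2}$.*

ii) *Let $d_0\le d\le N$. Over affine programs with at most $W$ paths, each with at most $N$ guards and rank at most $d$,*
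$$\max\log K_\varepsilon\asymp\log W+d\log\min(d,\log N).$$

*Both statements remain true with the Lévy–Prokhorov metric in place of total variation.*

*Proof.* For the upper bounds, sum (2) or Theorem 6.1(i) over the paths, using Lemma 3.1. In case (i) there are at most $2^N$ paths. The lower bounds follow from Example 5.2, Theorem 6.1(ii), and a single GM draw that needs $cW$ components (Lemma A.3).

The Lévy–Prokhorov distance is at most the total variation distance, so the upper bounds carry over. For the lower bounds, take one of these examples $D$ for the error $\varepsilon'=(1+\varepsilon)/2$. It has a density. Multiply the program's outputs by $\lambda$, and suppose a GM is within Lévy–Prokhorov distance $\varepsilon$ of the result.

By Strassen's theorem [1965], we can couple $X\sim D$ with a sample $Z$ of the GM so that $\Pr(|\lambda X-Z|>1)\le\varepsilon$. Add independent noise $\mathcal N(0,\tau^2I)$ to $Z/\lambda$. This gives a GM of the same size whose total variation distance from $D$ is at most
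$$\varepsilon+\frac1{\lambda\tau}+\mathrm{TV}\big(D,\,D*\mathcal N(0,\tau^2I)\big).$$
Choosing $\tau$ small and then $\lambda$ large makes this at most $\varepsilon'$. ∎

**Effect of the order.** At a guard, an order-$r$ matching needs at most $\lfloor r/2\rfloor+1$ Gaussians for each input component and outcome. Indeed, the component is the sum of a vector determined by the tested coordinate and an independent Gaussian. Replacing the truncated coordinate by its Gauss quadrature with that many nodes preserves all joint moments up to order $r$.

The operator of Randone et al. uses the fewest components possible. On the program of Section 1.1 it therefore outputs at most $(r/2+1)^N$ components, which is too few at any fixed order once $N$ is large.

**Effect of pruning.** On the same program, every method that returns $e^{O(N)}$ components has total variation error tending to $1$. These conclusions concern the joint posterior. A single marginal or a mean can be much cheaper.

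## 8 Further Related Work

**Approximation by Gaussians.** Ma, Wu and Yang [2024] determine the number of components needed for classes of univariate Gaussian location mixtures. The preprint *Sharp Gaussian Approximation on the Line* [2026] obtains sharp root-exponential rates for piecewise analytic functions, using signed sums. Li and Barron [1999] and Nguyen et al. [2025] give rates in the number of components, with constants depending on the target or its class. Di Dio [2019] gives lower bounds for exact moment matching. Our results instead fix the error and find the growth with the size of the program. We know of no earlier matching bounds for truncated Gaussians in growing dimension.

**Techniques.** Splitting components is common in filtering; see Mikhin and Xiourouppa [2026]. Decomposition by Gaussian measurements is a discrete form of stochastic localization [Eldan 2013], as interpreted by El Alaoui and Montanari [2022]. Proposition 4.2 is the soft-covering argument of Wyner [1975] and Han and Verdú [1993]. Counting steps by comparing a determinant with a trace is familiar from linear bandits [Abbasi-Yadkori et al. 2011]. The matrix $\sum_ia_ia_i^T/s_i^2$ defines the Dikin ellipsoid, used for sampling by Kannan and Narayanan [2012].

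## 9 Conclusions

For affine programs, universal approximation by Gaussian mixtures has a superexponential worst-case cost. On each path this cost is determined by two moments up to a factor $e^{O(N)}$. Guards beyond the dimension enter the worst-case exponent only through $\log\log N$.

Several questions remain. We have not optimized the dependence on $\varepsilon$ or identified the best power of $L$ in Theorem 6.1. Theorem 5.1 does not distinguish between sizes below $e^{O(N)}$. Finally, Algorithm 1 uses samples and exact moments of polyhedral Gaussians. We do not know whether a semantics acting one location at a time can attain the same sizes.

## A Auxiliary Proofs

**Lemma A.1.** *Let $X$ have a log-concave density $f$ supported in a convex set $\Omega\subseteq\mathbb R^d$, with mean $\bar x$ and $M=\sup f$.*

i) *For $0<\theta<1$, $\ \Pr\big(X\in\theta\bar x+(1-\theta)\Omega\big)\ge(1-\theta)^d$.*

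ii) *$\mathbb E\sqrt{M/f(X)}\le2^d$ and $f(\bar x)\ge4^{-d}M$.*

*Proof.* Jensen's inequality gives $\log f(\bar x)\ge\mathbb E\log f(X)$. The probability in (i) equals
$$(1-\theta)^d\int_\Omega f(\theta\bar x+(1-\theta)x)\,dx\ \ge\ (1-\theta)^d\,\mathbb E\big[(f(\bar x)/f(X))^\theta\big].$$
The last expectation is at least $1$, again by Jensen's inequality.

For (ii), integrate $f((x+x_0)/2)\ge\sqrt{f(x)f(x_0)}$ over $x$ and let $f(x_0)\to M$. This gives the first bound. It implies $\mathbb E\log f(X)\ge\log(4^{-d}M)$, and so the second. ∎

For a polyhedral Gaussian, part (i) with $\theta=\delta/d$ and B1 show that, with probability at least $1-\delta$,
$$s_i(X)\ge\frac{\delta}{2d}\sqrt{a_i^T\Gamma a_i}\quad\text{for all }i. \tag{3}$$

**Proof of Proposition 4.1.** Suppose no constraint is close, and let $\Omega_1=\{x:s_i(x)\ge\sigma_i\text{ for all }i\}$. Under $\gamma\,|\,\Omega$, the complement of $\Omega_1$ has probability at most
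$$\beta=\min\Big(Ne^{-(R-1)^2/2},\ \frac d{(R-1)^2}\Big).$$
The first bound is B2 with a union bound. The second is Markov's inequality for $|\Lambda^{1/2}(X-\mathbb EX)|^2$, whose mean is at most $d$ by B2. As $A\to\infty$, $\beta\to0$ uniformly in $d$ and $N$.

In coordinates where $\gamma$ is standard, $\Omega$ contains the $1$-neighbourhood of $\Omega_1$. Write $\gamma(\Omega_1)=\Phi(z)$. By B3,
$$\Phi(z)\ge(1-\beta)\gamma(\Omega)\ge(1-\beta)\Phi(z+1).$$
The ratio $\Phi(z)/\Phi(z+1)$ is continuous, is less than $1$, and tends to $0$ at $-\infty$. So $\beta\to0$ forces $z\to\infty$, and $\gamma(\Omega)\ge1-\delta$ for large $A$.

Call an execution of step 3 *bad* if $s_i(X)>2R\sigma_i$. Given the earlier measurements, this has probability at most $e^{-R^2/2}$ by B2. Some execution is therefore bad with probability at most $Ad^{2-A/2}$, which is at most $\delta$ for large $A$.

Assume that no execution is bad and that (3) holds. Each execution then increases $\operatorname{tr}(\Gamma\Lambda)$ by at most $4R^2(2d/\delta)^2\le16Ad^3/\delta^2$. After $t\le Ad^2$ executions, the inequality of arithmetic and geometric means gives
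$$2^t\le\det(\Gamma\Lambda)\le\Big(\frac{\operatorname{tr}(\Gamma\Lambda)}d\Big)^d\le\big(2+16A^2d^4/\delta^2\big)^d .$$
For large $A$ this implies $t<Ad^2$, so the algorithm halts normally. It also gives $t\le Cd\log d$.

The variance $\sigma_i^2$ never increases, and it halves at each measurement of constraint $i$. The total weight $w_i$ is therefore at most twice the last weight added for $i$, hence at most $8R^2/s_i(X)^2$. ∎

**Proof of Proposition 4.2.** Let $U$ be the record of measurements and $f_U$ the density of $X$ given $U$. Then $\mathbb Ef_U=f$. Put $J=4^dB/\delta^2$.

By Proposition 4.1 and Lemma A.1(ii), with probability at least $1-9\delta$ the algorithm halts normally, $\det\Lambda\le B^2M^2$, and $f(X)\ge\delta^24^{-d}M$. On this event,
$$f_U(X)\le\frac{\sqrt{\det\Lambda}}{(1-\delta)(2\pi)^{d/2}}\le BM\le Jf(X).$$
So $h_U=f_U\,\mathbb I_{\{f_U\le Jf\}}$ satisfies $\mathbb E\int(f_U-h_U)\le9\delta$.

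Take independent records $U_1,\dots,U_K$ with $K=\lceil J/\delta^2\rceil$. At each point $x$, the variance of $K^{-1}\sum_jh_{U_j}(x)$ is at most $Jf(x)^2/K$. Hence
$$\mathbb E\Big\|K^{-1}\sum_jf_{U_j}-f\Big\|_{L^1}\le18\delta+\sqrt{J/K}\le19\delta .$$
The expected total variation error is thus at most $10\delta$. Replacing each $f_{U_j}$ by the returned Gaussian adds at most $\mathbb E[1-\gamma(\Omega)]\le3\delta$. Some realization therefore has error at most $13\delta=\varepsilon$, and $K\le C^dB$. ∎

All lower bounds use the next lemma.

**Lemma A.2.** *Let $D$ have density at most $M$ on $\mathbb R^n$, and let $D(T)\ge1-\eta$. Suppose that every nondegenerate $\mathcal N(m,\Sigma)$ giving mass at least $\eta$ to $T$ has $\sqrt{\det\Sigma}\le v$. Then $K_\varepsilon(D)\ge c^n/(Mv)$.*

*Proof.* Take a $K$-component GM within distance $\varepsilon$ of $D$. Remove from $T$ the supports of the degenerate components, which have volume zero. For each other component with mass at least $\eta$ on $T$, also remove the ellipsoid $(x-m)^T\Sigma^{-1}(x-m)\le n/\eta$. Its volume is at most $(2\pi e/\eta)^{n/2}v$.

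Every component gives the remaining set mass at most $\eta$. The distribution $D$ gives it mass at least $1-\eta-KMv(2\pi e/\eta)^{n/2}$. Since $\varepsilon=1-3\eta$, we obtain $KMv(2\pi e/\eta)^{n/2}\ge\eta$. ∎

**Lemma A.3.** *Some univariate GM with $W$ nondegenerate components has $K_\varepsilon\ge cW$.*

*Proof.* Every unimodal density $h$ satisfies $\sum_jh(x+j\lambda)\le\sup h+1/\lambda$. Put $\rho=\eta^{-1/2}$ and $\lambda=4\rho/\eta$. The equal mixture of $\mathcal N(j\lambda,1)$ for $j=1,\dots,W$ has density at most $2/W$. It gives mass at least $1-\eta$ to $T=\bigcup_j[j\lambda-\rho,j\lambda+\rho]$.

A Gaussian with standard deviation $\sigma$ gives $T$ mass at most $2\rho/\sigma+\eta/2$. So Lemma A.2 applies with $v=4\rho/\eta$. ∎

## B Proof of the Determinant Theorem

By Lemma 3.1 and affine invariance, assume $d=N$, mean $0$ and $\Gamma=I$. Then $L=\log N$. Write
$$y_i(x)=\frac{s_i(x)}{\mathbb Es_i}=1-v_i\cdot x ,$$
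and let $V$ have rows $v_i$. We have $|v_i|\le2$ by B1, $G=VV^T$, and $\Delta^2=\det(I+LV^TV)$.

### B.1 Upper Bound

On the event (1), $\Lambda\preceq C\big(I+L\sum_iv_iv_i^T/y_i(X)^2\big)$. Let $G_S$ be the principal submatrix of $G$ indexed by $S$. Expanding in principal minors,
$$\det\Lambda\le C^N\sum_{S\subseteq\{1,\dots,N\}}L^{|S|}\det G_S\prod_{i\in S}y_i(X)^{-2}\le C^N\Delta^2\prod_{i=1}^N\max\big(1,y_i(X)^{-2}\big).$$

Lemma A.1(i) in dimension one gives $\Pr(y_i(X)<\theta)\le\theta$. Hence $\mathbb E\log\max(1,1/y_i(X))\le1$, and the last product is at most $e^{2N/\delta}$ with probability at least $1-\delta$.

By B6, $M^2\ge(2\pi e)^{-N}$. Proposition 4.2 now applies with $B=C^N\Delta$. ∎

### B.2 Lower Bound

*Step 1: $M\le C^N$.* The symmetric set $E=\{x:\|x\|_\infty\le1,\ \|Vx\|_\infty\le1\}$ lies in $\Omega$. By B5,
$$\operatorname{vol}E\ge\det(I+V^TV)^{-1/2}\ge e^{-2N}.$$
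Since $H\preceq I$, every $x\in E$ satisfies
$$\tfrac12\big(f(x)+f(-x)\big)\ge\sqrt{f(x)f(-x)}=f(0)e^{-x^THx/2}\ge f(0)e^{-N/2}.$$
Integrating over $E$ gives $f(0)\le C^N$. Lemma A.1(ii) then gives $M\le C^N$.

*Step 2: the typical set.* Let
$$T=\Big\{x\in\Omega:\ |x|^2+\sum_iy_i(x)\le2N/\eta\Big\}.$$
By Markov's inequality, $D(T)\ge1-\eta$. Let $Z\sim\mathcal N(m,\Sigma)$ be nondegenerate with $\Pr(Z\in T)\ge\eta$. Applying B4 to $|Z|^2$ gives $\operatorname{tr}\Sigma\le CN$.

*Step 3: a scalar estimate.* For $u>0$ define
$$\psi(u)=\sup_{b\in\mathbb R}\mathbb E\big[\mathbb I_{\{g+b\ge0\}}\,e^{-u(g+b)}\big].$$
This function is nonincreasing and at most $\min(1,1/u)$. We claim that
$$1-\psi(u)\ge cu\sqrt L\qquad\text{for }u\le N^{-1/2}. \tag{4}$$

Put $h=\frac12\sqrt L$. If $b\le h$, the expectation falls short of $1$ by at least
$$\Phi(-h)\ge ce^{-h^2}=cN^{-1/4}\ge cu\sqrt L .$$
If $b>h$, then $g+b>h$ with probability at least $1/2$. The shortfall is then at least $\frac12(1-e^{-uh})\ge cuh$, because $uh\le1$. This proves (4).

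*Step 4: principal minors.* Let $S$ index linearly independent rows of $V$, in any order. For $j\in S$, let $r_j$ be the standard deviation of $y_j(Z)$ given its predecessors in $S$. These numbers are deterministic, and $\det(V\Sigma V^T)_S=\prod_{j\in S}r_j^2$. Successive conditioning gives
$$\eta e^{-2/\eta}\le\mathbb E\prod_{j\in S}\mathbb I_{\{y_j(Z)\ge0\}}e^{-y_j(Z)/N}\le\prod_{j\in S}\psi(r_j/N).$$
Therefore $\sum_{j\in S}(1-\psi(r_j/N))\le C$, and every $r_j\le CN$.

By (4), the indices with $r_j\le\sqrt N$ satisfy $\sum r_j\sqrt L\le CN$. Since $t\le e^t$, the product of $r_j\sqrt L$ over these indices is at most $C^N$.

By (4) and monotonicity, there are at most $C\sqrt N$ other indices. Their contribution is at most $(CN\sqrt L)^{C\sqrt N}\le C^N$. Thus
$$L^{|S|}\det(V\Sigma V^T)_S\le C^N .$$
Minors with dependent rows vanish. Summing over all $S$ gives $\det(I+LV\Sigma V^T)\le C^N$.

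*Step 5: conclusion.* Put $F=L\,\Sigma^{1/2}V^TV\Sigma^{1/2}$. For positive semidefinite matrices, $\det(I+\Sigma+F)\le\det(I+\Sigma)\det(I+F)$. Hence
$$\Delta^2\det\Sigma=\det(\Sigma+F)\le e^{\operatorname{tr}\Sigma}\det(I+LV\Sigma V^T)\le C^N .$$
Lemma A.2 with $v=C^N/\Delta$, together with Step 1, gives $K_\varepsilon(D)\ge c^N\Delta$. ∎

## C Proof of Theorem 6.1

### C.1 The Peeling Lemma

If $\log N>d$, then $L=d$ and $\Gamma_X=\Gamma$ works, by (3) and B6. So assume $L=\log N\le d$, and put
$$m=\Big\lceil\frac{12d}{\delta L}\Big\rceil .$$

*The cells.* A *cell* is a set $\{x:\ell_i\le s_i(x)\le u_i\text{ for all }i\}$, where $u_i=\infty$ is allowed. We ignore null sets. We define nested cells $\Omega_0\supseteq\dots\supseteq\Omega_m$ containing $X$, starting from $\Omega_0=\Omega$ with all $\ell_i=0$.

Let $\bar x_t$ be the mean of $D\,|\,\Omega_t$, and let $\tau_{i,t}$ be the standard deviation of $s_i$ under this distribution. Consider the shrunken cell
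$$\Omega_t'=\tfrac1d\bar x_t+\big(1-\tfrac1d\big)\Omega_t .$$
Its lower limits are $\ell_i+(s_i(\bar x_t)-\ell_i)/d$. By B1, these are at least $\ell_i+\tau_{i,t}/(2d)$.

Order the at most $2N$ inequalities defining $\Omega_t'$, and partition $\Omega_t\setminus\Omega_t'$ according to the first one violated. Each part is a cell. Together with $\Omega_t'$, this partitions $\Omega_t$ into at most $2N+1$ cells, and no lower limit decreases. Let $\Omega_{t+1}$ be the cell containing $X$. Call round $t$ a *success* if $\Omega_{t+1}=\Omega_t'$.

These are nested deterministic partitions. So, given the first $t$ rounds, $X$ has the log-concave distribution $D\,|\,\Omega_t$. Let $\Gamma_X$ be the covariance of $D\,|\,\Omega_m$. Each of the following four statements fails with probability at most $\delta$.

*(a) There are at least $m/8$ successes.* By Lemma A.1(i), each round succeeds with conditional probability at least $(1-1/d)^d\ge1/4$. The number of successes therefore dominates a binomial variable with parameters $m$ and $1/4$. Chebyshev's inequality bounds the failure probability by $12/m\le\delta$.

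*(b) $\tau_{i,m}\le CL\,\tau_{i,t}$ for all $i$ and all $t<m$.* Let $\xi=(s_i(X)-s_i(\bar x_t))/\tau_{i,t}$. By B1, $\mathbb E\cosh(\xi/2)\le4$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\mathbb E[\cosh(\xi/2)\mid\Omega_m]\le4Nm/\delta$$
for all pairs $(i,t)$. The function $v\mapsto\cosh(\sqrt v/2)$ is convex. Since $m\le CN$, Jensen's inequality gives
$$\tau_{i,m}/\tau_{i,t}\le\sqrt{\mathbb E[\xi^2\mid\Omega_m]}\le2\log(8Nm/\delta)\le CL .$$

*(c) $\det\Gamma_X\ge c^dM^{-2}$.* There are at most $(2N+1)^m\le C^d$ final cells. So $D(\Omega_m)\ge\delta C^{-d}$ with probability at least $1-\delta$. The density of $D\,|\,\Omega_m$ is then at most $C^dM/\delta$, and B6 applies.

*(d) $\operatorname{tr}(\Gamma_X\Gamma^{-1})\le d/\delta$.* This follows from $\mathbb E\Gamma_X\preceq\Gamma$ and Markov's inequality.

When (a) and (b) hold, adding the increases of the lower limits gives, for every $i$,
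$$s_i(X)\ge\frac m8\cdot\frac1{2d}\cdot\frac{\tau_{i,m}}{CL}\ge\frac c{L^2}\sqrt{a_i^T\Gamma_Xa_i}.$$
Together with (c) and (d), this proves Lemma 6.2. ∎

### C.2 Upper Bound

With probability at least $1-6\delta$, both (1) and the conclusion of Lemma 6.2 hold. Then
$$\operatorname{tr}(\Gamma_X\Lambda)\le Cd+(Cd\log d)(CL)(CL^4)\le CdL^6 .$$
Hence
$$\det\Lambda\le\frac{(CL^6)^d}{\det\Gamma_X}\le(CL)^{6d}M^2 ,$$
and Proposition 4.2 gives part (i). ∎

### C.3 Lower Bound

If $N<d^2$, take $d$ independent half-normal variables. By Example 5.2, $K_\varepsilon\ge(c\log d)^{d/2}\ge L^{d/4}$ for $d\ge d_0$.

Now let $N\ge d^2$. Put $k=\lfloor\sqrt L\rfloor$, $q=\lfloor d/k\rfloor$ and $n=qk\ge d/2$. The unit sphere in $\mathbb R^k$ has a $k^{-1/2}$-net of at most $(3\sqrt k)^k$ points. The tangent halfspaces at these points define a polytope $E$ lying between the balls of radii $1$ and $1+1/k$.

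For $d\ge d_0$, the product $\Omega=E^q$ has at most $d(3\sqrt k)^k\le\sqrt N\,e^{L/2}\le N$ facets. Let $D$ be uniform on $\Omega$. Its density is $M\le(Ck)^{n/2}$.

Put $w=\log(2/\eta)$. Call a block $x_j\in\mathbb R^k$ *outer* if $\big||x_j|^2-1\big|\le3w/k$. Under $D$, a block that is not outer has norm below $1-w/k$, which has probability at most $e^{-w}$. Let $T$ be the set of points of $\Omega$ with at least $q/2$ outer blocks. By Markov's inequality, $D(T)\ge1-\eta$.

Let $Z$ be a nondegenerate Gaussian vector with $\Pr(Z\in T)\ge\eta$. Write $\Sigma$ for its covariance and $\Sigma_j$ for the diagonal blocks. We bound these blocks in two ways.

- Every block has $\Pr(|Z_j|^2\le4)\ge\eta$. By B4, $\operatorname{tr}\Sigma_j\le C$, so $\det\Sigma_j\le(C/k)^k$.
- The expected number of outer blocks is at least $\eta q/2$. So at least $\eta q/4$ blocks are outer with probability at least $\eta/4$. For each of them, B4 gives $2\operatorname{tr}\Sigma_j^2\le\operatorname{Var}|Z_j|^2\le C/k^2$. Hence $\det\Sigma_j\le(\operatorname{tr}\Sigma_j^2/k)^{k/2}\le(Ck^{-3/2})^k$.

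Fischer's inequality now yields
$$\det\Sigma\le\prod_j\det\Sigma_j\le(C/k)^n\,k^{-\eta n/8}.$$
By Lemma A.2, $K_\varepsilon(D)\ge c^nk^{\eta n/16}\ge L^{cd}$ for $d\ge d_0$.

Finally, condition a standard Gaussian on $\tau\Omega$ and rescale it by $1/\tau$. As $\tau\to0$, the result tends to $D$ in total variation. The bound just proved, applied with error $(1+\varepsilon)/2$, therefore gives part (ii) for this conditioned Gaussian when $\tau$ is small. ∎
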